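# Nearly Optimal Peer Prediction with Bounded Weights Is Sparse Plus Low Rank

Claude

*Autonomous unpublished manuscript*

**Peer prediction estimates a cell's firing rate by passing a weighted sum of the other cells' smoothed spike trains through a link function. We ask when such a model can come close to the best possible prediction. We work on a fixed time window, with a gaussian or similar kernel and a smooth nonconstant link, and we assume bounded baselines, a bounded operator norm for the weights, and mild bounds on spike counts. If no other prediction from the peers improves the quadratic valuation (Q) or the log likelihood valuation (L) by more than a small amount per cell, then the weight matrix is close to a sparse matrix plus a matrix whose rank is a small fraction of the number of cells. The constants do not depend on population size, and no model of the population is assumed. Gaussian and binary variables obey no such restriction. If the cells are also nearly Poisson given their peers, with a gaussian kernel and a positive analytic link, the sparse part is negligible unless the link is exponential, in which case it is symmetric and inhibitory.**

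## 1 Introduction

Peer prediction was introduced to detect cell assemblies in the hippocampus (Harris, Csicsvari, Hirase, Dragoi, & Buzsáki, 2003). Each cell is predicted from the past and future spikes of the other recorded cells, and the fitted weights are read as a description of how the population is coordinated. Itskov, Curto, and Harris (2008) placed the method in a general framework of prediction quality valuations. They showed that with the quadratic valuation and a linear link, the weights can be computed from cross-correlograms, which makes the method usable on large recordings. Predicting held-out cells from their peers has since become a standard way to compare population models (Pei et al., 2021).

A valuation tells us which of two models is better. It does not tell us whether any member of a family could be right. For causal models with bounded intensity this is not an issue, since any choice of weights defines a population that the model describes exactly (Truccolo, Eden, Fellows, Donoghue, & Brown, 2005). A peer prediction model instead makes one statement about each cell given all the others, and these statements may contradict each other.

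The classical work on this issue concerns exact specifications of entire conditional distributions. Its best-known conclusion is that conditionally Poisson counts can interact only by inhibition (Besag, 1974; Arnold & Strauss, 1991; Yang, Ravikumar, Allen, & Liu, 2013). This does not settle the matter for peer prediction, for two reasons. First, L and Q both reward a correct conditional *mean*, whatever the rest of the conditional distribution may be (see Brehmer et al., 2021, for scoring functions of this kind). Second, in a population of $N$ cells the weights may be of size $N^{-1/2}$, and an exact identity between two such weights says little about a model that is only approximately right.

Here we show that approximately correct means already force a particular structure. Under the assumptions of section 2.2, the weights must be nearly sparse plus low rank. This decomposition is usually adopted as a modeling assumption (Chandrasekaran, Parrilo, & Willsky, 2012), and it has performed well on correlations in visual cortex (Yatsenko et al., 2015). For peer prediction it is a necessary condition for being close to optimal.

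The proof borrows the reaction field of Thouless, Anderson, and Palmer (1977), and the idea of studying local fields by integration by parts, which Chatterjee (2010) used for spin glasses. Those works start from a given Gibbs measure, whereas our population is unknown. The last step uses a special case of the theorem of Marcinkiewicz (1939). The condition $\sum w_{\alpha\beta}^2=o(N)$ that appears below is known to be sufficient for mean-field behavior in spin systems (Basak & Mukherjee, 2017). Our contribution is its necessity for the small weights in peer prediction.

## 2 Peer Prediction

**2.1 The Model.** A *population* is any joint distribution of $N$ spike trains $s_1,\dots,s_N$ on $[0,T]$. We regard $s_\alpha$ as a counting measure with $n_\alpha$ spikes. We write $\langle f,s\rangle=\int f\,ds$ and let $\Phi s$ be the restriction of $\phi*s$ to $[0,T]$. The peer prediction model (Itskov et al., 2008, equation 4.1) is

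$$\lambda_\alpha(t)=g(u_\alpha(t)),\qquad u_\alpha=b_\alpha+\sum_\beta w_{\alpha\beta}\,\Phi s_\beta,\qquad w_{\alpha\alpha}=0. \tag{2.1}$$

Predictions are compared using

$$\mathrm Q(\lambda,s)=\frac1T\Big(2\langle\lambda,s\rangle-\int_0^T\lambda^2dt\Big),\qquad \mathrm L(\lambda,s)=\frac1T\Big(\langle\log\lambda,s\rangle-\int_0^T\lambda\,dt\Big).$$

We use L only when $g>0$ everywhere.

**2.2 Assumptions.**

- **A1.** The link $g:\mathbb R\to\mathbb R$ is continuous, nonconstant, and infinitely differentiable on $\{g>0\}$.
- **A2.** The kernel $\phi$ is Lipschitz, and $\Phi$ is injective on finite signed measures on $[0,T]$.
- **A3.** The matrix $W=(w_{\alpha\beta})$ has operator norm $\|W\|\le B$, and $N^{-1}\sum_\alpha b_\alpha^2\le B^2$.
- **A4.** We have $E(1+n_\alpha)^k\le M_k$ for all $\alpha$ and all integers $k\geq1$. If $g$ is not everywhere positive, we also require $En_\alpha\ge r>0$.

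A1 covers the identity, rectified linear, exponential, softplus, and logistic links. A2 holds for every Lipschitz kernel with a positive integrable Fourier transform, including the gaussian. The upper bounds in A4 hold for cells with a common refractory period and for Poisson cells with bounded rates.

We call $g,\phi,T,B,(M_k),r$ the *fixed data*. Constants $C$ may depend on them but never on $N$. The symbol $\mathbb E$ denotes expectation followed by an average over cells, and $\mathbb P$ is the corresponding probability.

Let $H=H^1[0,T]$ be the Sobolev space, which embeds compactly in $C[0,T]$. Then $\|\Phi s_\beta\|_H\le Cn_\beta$. A matrix acts with the same norm on tuples of Hilbert space vectors as on tuples of numbers, so

$$\mathbb E\|u_\alpha\|_H^2\le C,\qquad \mathbb P(\|u_\alpha\|_\infty>\ell)\le C/\ell^2. \tag{2.2}$$

**2.3 Distance from Optimality.** For $\mathcal V=\mathrm Q$ or $\mathrm L$, define

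$$\mathrm{gap}_{\mathcal V}\stackrel{\rm def}{=}\sup_{\lambda'}\ \mathbb E\big[\mathcal V(\lambda'_\alpha,s_\alpha)-\mathcal V(\lambda_\alpha,s_\alpha)\big].$$

Here $\lambda'_\alpha$ ranges over all measurable functions of time and of the peers $s_{-\alpha}$ for which the difference is integrable. Thus the gap is the improvement per cell that is still available from the same inputs.

Let $\mu_\alpha=E[s_\alpha\mid s_{-\alpha}]$ be the conditional mean measure. We also use

$$\Delta\stackrel{\rm def}{=}\mathbb E\min\big(1,\|\mu_\alpha-\lambda_\alpha dt\|\big),\qquad \Pi\stackrel{\rm def}{=}\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(s_\alpha\mid s_{-\alpha}),\ \mathrm{Poisson}(\lambda_\alpha)\big),$$

where the norm is total variation. Smallness of $\Delta$ is the weakest of these requirements, because

$$\mathrm{gap}_{\rm Q}\ge\frac{\Delta^2}{T^2},\qquad \mathrm{gap}_{\rm L}\ge\frac{\Delta^2}{4M_1T},\qquad \Delta\le \frac{C}{\ell^2}+C_\ell\,\Pi^{1/2}\quad\text{for every }\ell. \tag{2.3}$$

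To see this, scale the sign of $\mu_\alpha-\lambda_\alpha dt$ to obtain a function $f_\alpha$ of time and the peers with $|f_\alpha|\le1$ and $\mathbb E\langle f_\alpha,s_\alpha-\lambda_\alpha dt\rangle=\Delta$. The prediction $\lambda_\alpha+af_\alpha$ improves Q by at least $(2a\Delta-a^2T)/T$. For $0\le a\le1/2$, the prediction $\lambda_\alpha(1+af_\alpha)$ improves L by at least $(a\Delta-a^2M_1)/T$. Optimizing over $a$ gives the first two bounds. For the third, couple the two conditional laws maximally on the event $\|u_\alpha\|_\infty\le\ell$, and use the Cauchy-Schwarz inequality and equation 2.2.

## 3 Structure of the Weights

**3.1 Sparse Plus Low Rank.**

**Theorem 1.** *For every $\delta>0$ there are $\varepsilon,\eta>0$, depending only on $\delta$ and the fixed data, with the following property. Take any $N$, any model, and any population satisfying A1 to A4. If one of $\mathrm{gap}_{\rm Q}$, $\mathrm{gap}_{\rm L}$, $\Delta$, $\Pi$ is at most $\varepsilon$, then*

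$$\frac1N\sum_{|w_{\alpha\beta}|\le\eta}w_{\alpha\beta}^2\le\delta. \tag{3.1}$$

*Consequently, there are a matrix $S$ with at most $B^2/\eta^2$ nonzero entries in each row and column, and a matrix $R$ of rank at most $\delta^{1/3}N$, such that*

$$\|W-S-R\|\le\delta^{1/3}.$$

For example, suppose the off-diagonal weights are $\pm c/\sqrt N$ with $c\neq0$ and $\|W\|\le B$. Random signs have bounded norm with high probability, whether or not they are symmetric. For all large $N$, the gap of this model is bounded below by a positive constant on *every* population satisfying A4.

The theorem does not depend on how $W$ was obtained. In particular, it applies to linear weights computed from cross-correlograms. If those weights satisfy A3 and violate equation 3.1, a better prediction exists, whatever the higher-order correlations may be.

**3.2 A Typical Cell in a Large Population.** The idea of the proof is to follow one randomly chosen cell. Its input $u$ can be shifted in a direction $\zeta$ by slightly perturbing many weakly connected peers. Its own spikes also act back on the predictions for those peers, through a linear statistic $\langle\chi,s\rangle$. The following definition records what remains of these two effects in the limit.

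**Definition.** *A limiting cell consists of a random finite spike train $s$, a random $u\in C[0,T]$, real random variables $v_1,v_2,\dots$, and a random family $\theta=(\zeta_j,\chi_j,\kappa_{ij})_{i,j\ge1}$. The $\zeta_j$ are continuous functions, the $\chi_j$ are Lipschitz functions, and the $\kappa_{ij}$ are numbers. The spike count, $v_j$, $\|\zeta_j\|_\infty$, and $\kappa_{ij}$ are integrable, and three properties hold.*

**P1.** *Let $F$ be a bounded smooth function, with bounded derivatives, of finitely many of the numbers $\langle f,s\rangle$ (with $f$ continuous), $u(t)$, $v_i$, $\zeta_i(t)$, $\chi_i(t)$, $\kappa_{ik}$. Then for every $j$,*

$$E[v_jF]=E\Big[\frac{d}{dh}\Big|_{h=0}F\big(s,\ u+h\zeta_j,\ (v_i+h\kappa_{ij})_i,\ \theta\big)\Big].$$

**P2.** $E\big[s\ \big|\ u,\ (v_j+\langle\chi_j,s\rangle)_j,\ \theta\big]=g(u)\,dt.$

**P3.** *With positive probability, the $\zeta_j$ span an infinite-dimensional space.*

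**Proof of Theorem 1.** By equation 2.3, it suffices to treat $\Delta$. If equation 3.1 cannot be guaranteed for some $\delta$, there is a sequence of examples with $\Delta\le\varepsilon\to0$ that violate it for $\eta=\varepsilon^{1/8}$. In appendix A we show that such a sequence produces a limiting cell. In appendix B we show that no limiting cell exists. This proves equation 3.1.

Let $S$ retain the entries of $W$ that exceed $\eta$ in absolute value. Rows and columns of $W$ have Euclidean norm at most $B$, which gives the stated sparsity. By equation 3.1, at most $\delta^{1/3}N$ singular values of $W-S$ exceed $\delta^{1/3}$. Let $R$ be the corresponding part of its singular value decomposition. □

**3.3 The Restriction Is Specific to Spike Trains.** Let $W$ be any symmetric matrix with zero diagonal and $\|W\|<1$. A gaussian vector with inverse covariance $I-W$ is predicted exactly by these weights with the identity link. An Ising model with couplings $W$ is predicted exactly with the logistic link. Theorem 1 therefore has no counterpart for gaussian signals or for binary time bins.

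Nor does the theorem forbid dense interactions between spike trains. Let $\nu$ be the law of a refractory spike train, let $\phi$ be even, and weight $\nu^{\otimes N}$ by $\exp\big(\frac12\sum w_{\alpha\beta}\langle\Phi s_\beta,s_\alpha\rangle\big)$. With $b_\alpha=0$, the conditional law of $s_\alpha$ is proportional to $e^{\langle u_\alpha,s\rangle}\nu(ds)$. The best prediction is thus a function of the whole time course of $u_\alpha$. For weights like those in the example of section 3.1, no fixed link satisfying A1 and applied at each instant can approach it.

## 4 Conditionally Poisson Cells

**4.1 Strong Weights.** Reading L as a log likelihood amounts to the stronger hypothesis that each cell is Poisson given its peers. Under this hypothesis we can also identify the sparse part. We write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 2.** *Assume A1 to A4, with $\phi$ gaussian and $g$ positive and real analytic. For every $\delta>0$ there are $\varepsilon>0$ and $k$, depending only on $\delta$ and the fixed data, such that $\Pi\le\varepsilon$ implies the following.*

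*(i) If $\log g$ is not affine, then $\|W\|_F^2\le\delta N$.*

*(ii) If $g(u)=e^u$, then $\|W-S\|_F^2\le\delta N$ for a symmetric matrix $S$ with nonpositive entries and at most $k$ nonzero entries in each row.*

The proof is in appendix C. In both cases, whatever excitation the model contains is carried, up to a small error, by its low-rank part.

**4.2 Both Parts Occur.** Let $g(u)=e^u$, let $\phi$ be gaussian, and let $W$ be symmetric with nonpositive entries. Weight independent Poisson trains of rates $e^{b_\alpha}$ by the exponential factor of section 3.3. The result is a population of the type studied by Widom and Rowlinson (1970), and it has $\Pi=0$. Taking all off-diagonal weights equal to $-1$ also shows that theorem 2 needs a bound on the size of $W$.

For the low-rank part, let $g$ be positive, bounded, and Lipschitz. By Schauder's theorem, the equations

$$u^*_\alpha=b_\alpha+\sum_\beta w_{\alpha\beta}\,\Phi\big(g(u^*_\beta)\,dt\big) \tag{4.1}$$

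have a solution in $C[0,T]^N$. Draw $u^*$ from any distribution on the solutions, and then draw independent Poisson trains with intensities $g(u^*_\alpha)$. Given $u^*$, the input $u_\alpha(t)$ has mean $u_\alpha^*(t)$ and variance at most $C\sum_\beta w_{\alpha\beta}^2$. Conditioning on the peers and applying Jensen's inequality gives

$$\mathrm{gap}_{\rm Q}\le\frac1T\,\mathbb E\!\int\big(g(u^*_\alpha)-\lambda_\alpha\big)^2dt\le C\frac{\|W\|_F^2}{N},\qquad \Pi\le\mathbb E\!\int|g(u^*_\alpha)-\lambda_\alpha|\,dt\le C\frac{\|W\|_F}{\sqrt N}. \tag{4.2}$$

These populations can contain real assemblies. Take the logistic link and a normalized gaussian kernel, and set $c=\min_{t\in[0,T]}\int_0^T\phi(t-t')\,dt'$. Let $w_{\alpha\beta}=w/(N-1)$ off the diagonal and $b_\alpha=-wc/2$. For large $w$, the right side of equation 4.1 preserves both $\{u\ge wc/4\}$ and $\{u\le-wc/4\}$. There is thus an active solution and a quiet one. Their mixture is an assembly that is active on some trials, and the model predicts it with a gap of order $1/N$.

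Combining equation 4.2 with theorem 2 gives a complete answer for links such as the logistic.

**Corollary.** *Let $\phi$ be gaussian, and let $g$ be positive, bounded, Lipschitz, real analytic, and nonconstant. Consider a sequence of models satisfying A3 with a common $B$. There are populations satisfying A4 with common constants and having $\Pi\to0$ if and only if $\|W\|_F^2/N\to0$.*

## 5 Conclusion

We have asked when a peer prediction model can be nearly the best prediction available from the peers. On a fixed window and under A1 to A4, this is possible only if the weights reduce to a bounded number of strong partners per cell and a set of collective modes that is small compared with the population. For conditionally Poisson cells, under the further assumptions of theorem 2, strong partners require an exponential link and must inhibit each other.

These are statements about the model. Weights that remain dense and of high rank show that equation 2.1 is leaving predictable structure unused, and they do not show that the population is unusual. Our proof uses compactness, so it gives no numerical value for $\varepsilon$, which may be small and may depend on $T$. Explicit bounds, and bounds uniform in the length of the recording, remain open.

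## Appendix A: Many Small Weights Produce a Limiting Cell

**Proposition 1.** *Consider a sequence of models and populations satisfying A1 to A4 with the same fixed data. Suppose that $\Delta\le\varepsilon\to0$ and that equation 3.1 fails for a fixed $\delta>0$ and $\eta=\varepsilon^{1/8}$. Then a limiting cell exists.*

**Notation.** We suppress the sequence index and assume $\eta\le1$. Put $m_\beta=1+n_\beta$ and

$$A_{\alpha\beta}=w_{\alpha\beta}\mathbf 1\{|w_{\alpha\beta}|\le\eta\}.$$

The absolute row and column sums of $W-A$ are at most $B^2/\eta$, so $\|A\|\le C/\eta$. Similarly, the matrices $(w_{\alpha\beta}^2)$ and $(A_{\alpha\beta}^2)$ have norm at most $B^2$.

We write $X_\alpha=O(a)$ if every $L^p$ norm of $X_\alpha$, $p<\infty$, is at most $C_pa$, uniformly in $\alpha$ and along the sequence. By A4 and Minkowski's inequality, for deterministic $c$ and any fixed $k$,

$$\Big(\sum_\beta c_\beta^2m_\beta^k\Big)^{1/2}=O(\|c\|_2),\qquad \max_\beta|A_{\alpha\beta}|m_\beta^k\le\Big(\sum_\beta A_{\alpha\beta}^4m_\beta^{4k}\Big)^{1/4}=O(\eta^{1/2}). \tag{A.1}$$

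For a function $Y$ of all the spike trains, let $Y^\gamma$ be its value after all spikes of cell $\gamma$ are deleted. Set

$$\nabla_\gamma Y=Y-Y^\gamma,\qquad |\nabla Y|^2=\sum_\gamma m_\gamma^{-8}(\nabla_\gamma Y)^2.$$

In particular, $\nabla_\gamma u_\beta=w_{\beta\gamma}\Phi s_\gamma$.

The hypothesis on $\Delta$ enters as follows. Let $f_\beta$ be a uniformly bounded function of time and $s_{-\beta}$ that vanishes where $|u_\beta(t)|$ exceeds a fixed number. Put $\bar f_\beta=E[\langle f_\beta,s_\beta-\lambda_\beta dt\rangle\mid s_{-\beta}]$. Then

$$|\bar f_\beta|\le C\,E[m_\beta\mid s_{-\beta}]\min(1,\|\mu_\beta-\lambda_\beta dt\|),$$

and the Cauchy-Schwarz inequality gives

$$\mathbb E\big[\bar f_\beta^{\,2}m_\beta^8\big]\le C\varepsilon^{1/2}=C\eta^4. \tag{A.2}$$

**Proof.** We use two estimates, lemmas 1 and 2 below.

*Step 1: A cutoff.* For large $\ell$, choose a smooth $\rho:\mathbb R\to[0,1]$ with compact support in $\{g>0\}$ that equals 1 on $\{x:|x|\le\ell,\ g(x)\ge1/\ell\}$. If $g>0$ everywhere, take $\rho=1$ on all of $[-\ell,\ell]$. Then $G=\rho g$ is nonnegative, smooth, and compactly supported.

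The numbers $a_\beta=\sum_\alpha A_{\alpha\beta}^2$ are at most $B^2$ and have average greater than $\delta$. We claim that $\ell$ can be fixed so that

$$\liminf\ \mathbb E\Big[a_\beta\int G(u_\beta)\,dt\Big]>0. \tag{A.3}$$

If $g>0$, this follows from equation 2.2. Otherwise let $I_\beta$ be the indicator of $\|u_\beta\|_\infty\le\ell$. By A4 and equation 2.2, $\mathbb E[a_\beta I_\beta n_\beta]\ge\delta r-C/\ell$. By equation A.2, replacing $n_\beta$ with $\int g(u_\beta)dt$ changes this by $o(1)$. Finally, $I_\beta\int g(u_\beta)dt\le\int G(u_\beta)dt+T/\ell$. The claim follows.

*Step 2: The variables.* Let $(\psi_j)$ be dense in $C[0,T]$, and define the residuals

$$e_j(s,u)=\int\psi_j\,\rho(u)\,ds-\int\psi_j\,G(u)\,dt,\qquad e_{\beta j}=e_j(s_\beta,u_\beta).$$

The function $e_j(s_\beta,\cdot)$ and each of its derivatives on $H$ are bounded by a constant times $m_\beta$. Its first derivative $De_j$ is a signed measure of mass at most $Cm_\beta$. Constants may now depend on $i$, $j$, and the test function under consideration.

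For each cell $\alpha$, define

$$v_j=\sum_\beta A_{\alpha\beta}e_{\beta j},\qquad \mathcal D_jY=\sum_\gamma A_{\alpha\gamma}e_{\gamma j}\nabla_\gamma Y,$$

$$\zeta_j=\mathcal D_ju_\alpha=\sum_\beta A_{\alpha\beta}^2e_{\beta j}\Phi s_\beta,\qquad \kappa_{ij}=\mathcal D_jv_i,$$

$$\chi_j(t)=-\sum_\beta A_{\alpha\beta}w_{\beta\alpha}\,De_j(s_\beta,u_\beta)[\phi(\cdot-t)].$$

The Cauchy-Schwarz inequality gives $|\mathcal D_jY|\le O(1)|\nabla Y|$, and lemma 1 gives $|\nabla v_j|=O(1)$. Hence $\kappa_{ij}=O(1)$. The supremum norms and Lipschitz constants of $\zeta_j$ and $\chi_j$ are $O(1)$, as are $|\nabla u_\alpha(t)|$ and $|\nabla\langle f,s_\alpha\rangle|$.

Since $v_jY-\mathcal D_jY=\sum_\gamma A_{\alpha\gamma}e_{\gamma j}Y^\gamma$, lemma 2 gives

$$\big|\mathbb E[v_jY-\mathcal D_jY]\big|\le C\eta\big[(\mathbb EY^2)^{1/2}+(\mathbb E|\nabla Y|^2)^{1/2}\big]. \tag{A.4}$$

Taking $Y=v_j$ shows that $\mathbb Ev_j^2$ stays bounded. Also, since $A_{\alpha\alpha}=0$, Taylor's formula gives

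$$v_j^\alpha=v_j+\langle\chi_j,s_\alpha\rangle+O(\eta). \tag{A.5}$$

Indeed, the remainder is at most $Cm_\alpha^2\sum_\beta|A_{\alpha\beta}|w_{\beta\alpha}^2m_\beta$.

*Step 3: The variables $\zeta,\chi,\kappa$ hardly move.* We show that

$$|\nabla\zeta_j(t)|+|\nabla\chi_j(t)|+|\nabla\kappa_{ij}|=O(\eta^{1/2}). \tag{A.6}$$

The coefficient vectors $(A_{\alpha\beta}^2)_\beta$ and $(A_{\alpha\beta}w_{\beta\alpha})_\beta$ have norm at most $B\eta$. Lemma 1 and equation A.1 therefore handle $\zeta_j$ and $\chi_j$.

Write $\kappa_{ij}=K_0+K_1+K_2$, where

$$K_0=\sum_\gamma A_{\alpha\gamma}^2\,e_{\gamma j}\,\big[e_i(s_\gamma,u_\gamma)-e_i(\emptyset,u_\gamma)\big],$$

$$K_1=\sum_{\beta,\gamma}w_{\beta\gamma}\,p_\beta[q_\gamma],\qquad p_\beta=A_{\alpha\beta}De_i(s_\beta,u_\beta)\in H^*,\quad q_\gamma=A_{\alpha\gamma}e_{\gamma j}\Phi s_\gamma\in H,$$

$$K_2=\sum_{\beta\ne\gamma}A_{\alpha\beta}A_{\alpha\gamma}e_{\gamma j}\Big\{e_i(s_\beta,u_\beta)-e_i(s_\beta,u_\beta-w_{\beta\gamma}\Phi s_\gamma)-w_{\beta\gamma}De_i(s_\beta,u_\beta)[\Phi s_\gamma]\Big\}.$$

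The term $K_0$ is treated like $\zeta_j$. For $K_2$, lemma 1 applies with

$$c_{\beta\gamma}=C|A_{\alpha\beta}A_{\alpha\gamma}|\,w_{\beta\gamma}^2\,m_\beta m_\gamma^3.$$

The resulting sums satisfy $c_\beta=O(\eta|A_{\alpha\beta}|)$, so $|\nabla K_2|=O(\eta)$.

For $K_1=p[Wq]$, we have

$$\nabla_lK_1=(\nabla_lp)[Wq]+p[W\nabla_lq]-(\nabla_lp)[W\nabla_lq].$$

To the first term, apply lemma 1 with $Wq$ held fixed and $c_\beta=C|A_{\alpha\beta}|m_\beta\|(Wq)_\beta\|_H$. To the second, apply it with $W^{\mathsf T}p$ held fixed and $c_\gamma=C|A_{\alpha\gamma}|m_\gamma^2\|(W^{\mathsf T}p)_\gamma\|_{H^*}$. Since $\|p\|$ and $\|q\|$ are $O(1)$, equation A.1 gives $\|c\|_2=O(\eta^{1/2})$ in both cases. For the third term,

$$\|\nabla_lp\|^2+\|\nabla_lq\|^2\le Cm_l^4\Big(A_{\alpha l}^2+\sum_\beta A_{\alpha\beta}^2m_\beta^4w_{\beta l}^2\Big).$$

The vector in parentheses, indexed by $l$, has Euclidean norm $O(\eta)$. This proves equation A.6.

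*Step 4: Properties P1 and P2.* Choose $\alpha$ uniformly at random. By equation 2.2 and step 2, the family $(s_\alpha,u_\alpha,(v_j),\theta)$ is tight, with the weak topology for measures and the uniform topology for functions. Pass to a subsequence that converges in distribution. The limit has the required integrability, and its $\chi_j$ are Lipschitz.

Let $F$ be a test function as in P1, with arguments $Y_1,\dots,Y_d$. Taylor's formula gives

$$\Big|\mathcal D_jF-\sum_k\partial_kF\ \mathcal D_jY_k\Big|\le C\max_\gamma\big(|A_{\alpha\gamma}|m_\gamma^9\big)\sum_k|\nabla Y_k|^2=O(\eta^{1/2}).$$

Here $\mathcal D_j\langle f,s_\alpha\rangle=0$, $\mathcal D_ju_\alpha(t)=\zeta_j(t)$, and $\mathcal D_jv_i=\kappa_{ij}$. By equation A.6, $\mathcal D_j$ of a coordinate of $\theta$ is $O(\eta^{1/2})$. Apply equation A.4 with $Y=F$. All terms are bounded in $L^2$, so we may pass to the limit, and P1 follows.

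Next let $F$ be a bounded Lipschitz function of finitely many of $u_\alpha(t)$, $v_j+\langle\chi_j,s_\alpha\rangle$, and the coordinates of $\theta$. By equations A.5 and A.6, $F$ differs by $O(\eta^{1/2})$ from a bounded function of $s_{-\alpha}$. For continuous $f$ and continuous compactly supported $h$, equation A.2 now gives

$$\mathbb E\big[F\ h(\|u_\alpha\|_\infty)\ \langle f,s_\alpha-g(u_\alpha)dt\rangle\big]\to0.$$

Passing to the limit proves P2.

*Step 5: Property P3.* Consider the random measures

$$\bar s=\sum_\beta A_{\alpha\beta}^2s_\beta,\qquad \xi=\sum_\beta A_{\alpha\beta}^2\rho(u_\beta)s_\beta,\qquad \xi'=\sum_\beta A_{\alpha\beta}^2G(u_\beta)\,dt,$$

$$\Gamma^+=\sum_\beta A_{\alpha\beta}^2\,(\rho(u_\beta)s_\beta)\otimes s_\beta,\qquad \Gamma^-=\sum_\beta A_{\alpha\beta}^2\,(G(u_\beta)dt)\otimes s_\beta.$$

Their masses are $O(1)$, so we may assume that they converge jointly with the other variables.

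The variable $V=\langle\psi_j,\xi-\xi'\rangle=\sum_\beta A_{\alpha\beta}^2e_{\beta j}$ is $O(1)$ and has $|\nabla V|=O(\eta)$. Write

$$V^2=\sum_\gamma A_{\alpha\gamma}^2e_{\gamma j}(V^\gamma+\nabla_\gamma V).$$

Lemma 2 and the Cauchy-Schwarz inequality give $\mathbb EV^2\to0$. Hence $\xi=\xi'\le C\,dt$ in the limit. By equation A.3, this measure is nonzero with positive probability.

Two inequalities also survive the limit: $\Gamma^+$ dominates the copy of $\xi$ carried by the diagonal of $[0,T]^2$, and $\Gamma^-\le C\,dt\otimes\bar s$. The second shows that $\Gamma^-$ gives the diagonal no mass. Thus, when $\xi\ne0$, the restriction of $\Gamma=\Gamma^+-\Gamma^-$ to the diagonal is not concentrated on a countable set.

On the other hand,

$$\zeta_j=\Phi\Big(\int\psi_j(t)\,\Gamma(dt,\cdot)\Big).$$

Suppose the $\zeta_j$ span a finite-dimensional space. By A2 and the density of the $\psi_j$, $\Gamma$ is then a finite sum of products of finite signed measures. By Fubini's theorem, the restriction of such a sum to the diagonal is concentrated on a countable set. So the span is infinite dimensional whenever $\xi\neq0$. □

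**Lemma 1.** *Fix a realization of the spike trains, and let*

$$Y=\sum_{\beta,\gamma}f_{\beta\gamma}(s_\beta,u_\beta,s_\gamma,u_\gamma),$$

*where the functions $f_{\beta\gamma}$ are held fixed when spikes are deleted. Suppose $f_{\beta\gamma}$ and its first two derivatives in $(u_\beta,u_\gamma)\in H^2$ are bounded by $c_{\beta\gamma}$ whenever each spike train argument is the realized one or is empty. Put $c_\beta=\sum_\gamma(c_{\beta\gamma}+c_{\gamma\beta})$. Then $|\nabla Y|\le C\|(c_\beta)\|_2$. Sums over single cells are included as the case $\beta=\gamma$.*

**Proof.** Delete cell $l$. The terms with $l\in\{\beta,\gamma\}$ change by at most $2c_l$ in total. Expand the other terms to first order about the realized inputs. Including the first-order expressions for the terms with $l\in\{\beta,\gamma\}$ as well costs at most $Cc_lm_l$. We obtain

$$|\nabla_lY|\le Cm_lc_l+Cm_l\Big\|\sum_\beta w_{\beta l}\,d_\beta\Big\|_{H^*}+Cm_l^2\sum_\beta c_\beta w_{\beta l}^2.$$

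Here $d_\beta$ is the sum of all derivatives with respect to $u_\beta$. It does not depend on $l$, and $\|d_\beta\|_{H^*}\le c_\beta$. Divide by $m_l^4$, take the Euclidean norm in $l$, and use the norm bounds on $W$ and $(w_{\beta l}^2)$. □

**Lemma 2.** *Let $(a_{\alpha\gamma})$ be either $(A_{\alpha\gamma})$ or $(A_{\alpha\gamma}^2)$, and let each $Y_\alpha$ be bounded by a polynomial in the spike counts. Then*

$$\Big|\mathbb E\sum_\gamma a_{\alpha\gamma}e_{\gamma j}Y_\alpha^\gamma\Big|\le C\eta\big[(\mathbb EY_\alpha^2)^{1/2}+(\mathbb E|\nabla Y_\alpha|^2)^{1/2}\big].$$

**Proof.** Since $Y_\alpha^\gamma$ is a function of $s_{-\gamma}$, we may replace $e_{\gamma j}$ with $\bar e_\gamma=E[e_{\gamma j}\mid s_{-\gamma}]$. Interchanging the sums, the expression becomes

$$\frac1N\sum_\gamma E\Big[\bar e_\gamma\Big((a^{\mathsf T}Y)_\gamma-\sum_\alpha a_{\alpha\gamma}\nabla_\gamma Y_\alpha\Big)\Big].$$

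The first part is at most $(\mathbb E\bar e_\gamma^2)^{1/2}\,\|a\|\,(\mathbb EY_\alpha^2)^{1/2}$. The columns of $a$ have norm at most $B$, so the second is at most $B(\mathbb E\bar e_\gamma^2m_\gamma^8)^{1/2}(\mathbb E|\nabla Y_\alpha|^2)^{1/2}$. Now use equation A.2 and $\|a\|\le C/\eta$. □

## Appendix B: There Is No Limiting Cell

**Proposition 2.** *If $g$ is continuous and nonconstant, then P1, P2, and P3 cannot all hold.*

**Proof.** Multiplying test functions by functions of $\theta$ shows that P1 holds conditionally on almost every $\theta$. This is first obtained for a countable family of test functions, and then for all of them by approximation. P2 also holds conditionally. By P3, we may fix such a $\theta$ for which the $\zeta_j$ span an infinite-dimensional space and the spike count $n$ has finite mean. All probabilities below are conditional on this $\theta$.

We show that $P(n<d)=0$ for every $d\ge2$, which is impossible. Relabel so that $\zeta_1,\dots,\zeta_d$ are linearly independent and $\zeta_1$ is nonconstant. Restrict $v$, $\zeta$, and $\kappa$ to these indices, and put

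$$y=y(s)=\big(\langle\chi_1,s\rangle,\dots,\langle\chi_d,s\rangle\big).$$

*Step 1: Shifting the input tilts the spike train exponentially.* Using the values of $u$ at $d$ suitable times, choose a linear map $z:C[0,T]\to\mathbb R^d$ that sends $\zeta_j$ to the $j$th unit vector. Define

$$z=z(u),\qquad u_*=u-z\cdot\zeta,\qquad v_*=v+y-\kappa z.$$

The shift in P1 increases $z_j$ by $h$ and leaves $(s,u_*,v_*)$ unchanged. Apply P1 to the product of a compactly supported function of $z$ and a test function of $(s,u_*,v_*)$. It follows that the conditional law $\pi$ of $z$ given $(s,u_*,v_*)$ almost surely satisfies

$$\partial_j\pi=-(v_*-y+\kappa z)_j\,\pi,\qquad j=1,\dots,d,$$

in the sense of distributions. Equality of mixed derivatives forces $\kappa$ to be symmetric. Thus $\pi$ has density proportional to $\exp\big((y-v_*)\cdot z-\frac12z^{\mathsf T}\kappa z\big)$. Since $\pi$ is a probability measure, $\kappa$ is positive definite.

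Fix a typical value of $(u_*,v_*)$, and let $P_*$ be the conditional law of $s$. Define the equivalent finite measure

$$\nu(ds)=\exp\big(-\tfrac12(y-v_*)^{\mathsf T}\kappa^{-1}(y-v_*)\big)P_*(ds),\qquad Z(z)=\int e^{y\cdot z}\,\nu(ds).$$

The gaussian factor shows that $Z$ is entire on $\mathbb C^d$ and that

$$|Z(z)|\le\exp\big(C(1+|z|^2)\big). \tag{B.1}$$

By Bayes' rule, the law of $s$ given $(u_*,v_*,z)$ is $e^{y\cdot z}\nu(ds)/Z(z)$. These conditioning variables carry the same information as $(u,v+y)$. P2 therefore gives

$$\int s\ e^{y\cdot z}\,\nu(ds)=Z(z)\,g(u_*+z\cdot\zeta)\,dt. \tag{B.2}$$

This holds for almost every $z\in\mathbb R^d$, and by continuity for all of them.

*Step 2: The link is entire.* By equation B.2 at $z=0$, we can disintegrate $\nu(ds)\,s(dt)=\nu_t(ds)\,dt$. Since $n$ is integrable under $P_*$, the reciprocal of the gaussian factor is $\nu_t$-integrable for almost every $t$. Hence $Z_t(z)=\int e^{y\cdot z}\nu_t(ds)$ is entire. Using equation B.2 at rational $z$ and then continuity, we find that for almost every $t$,

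$$Z_t(z)=Z(z)\,g\big(u_*(t)+z\cdot\zeta(t)\big)\qquad\text{for all }z\in\mathbb R^d. \tag{B.3}$$

Restrict to $z=(h,0,\dots,0)$. Choosing one such $t$ with $\zeta_1(t)\ne0$ shows that $g$ extends to a meromorphic function on $\mathbb C$ with no real poles. Equation B.3 then extends to complex $h$.

Suppose $g$ has a pole $p$. For almost every $t$ with $\zeta_1(t)\neq0$, the point

$$h(t)=\frac{p-u_*(t)}{\zeta_1(t)}$$

must be a zero of $Z(\cdot,0,\dots,0)$. These zeros form a closed discrete set, and $h(t)$ is continuous, so $h(t)$ is locally constant on $\{\zeta_1\neq0\}$. Its imaginary part is $\operatorname{Im}p/\zeta_1(t)$, with $\operatorname{Im}p\ne0$. Thus $\zeta_1$ is locally constant wherever it is nonzero. A continuous function on an interval with this property is constant, contrary to our choice. Hence $g$ is entire.

*Step 3: The vector $y$ is gaussian.* Integrating $\chi_j$ against equation B.2 gives

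$$\partial_jZ(z)=Z(z)\int_0^T\chi_j\ g(u_*+z\cdot\zeta)\,dt.$$

Both sides are entire, so this holds on $\mathbb C^d$. Integrating along rays from the origin shows that $Z=e^\Lambda$ with $\Lambda$ entire. By equation B.1 and the Borel-Carathéodory inequality, $\Lambda$ is a polynomial of degree at most two. Thus $y$ is gaussian under $\nu/Z(0)$.

This gaussian is nondegenerate. Otherwise $c\cdot y$ would be constant for some $c\ne0$, and tilting in the direction $c$ would have no effect. Equation B.2 would give $g(u_*+h\,c\cdot\zeta)=g(u_*)$ for all real $h$. Since $c\cdot\zeta\not\equiv0$, the link would be constant.

*Step 4: A few spikes cannot produce a gaussian.* If $s$ has $k<d$ spikes, then $y(s)$ lies in the image of $[0,T]^k$ under a Lipschitz map into $\mathbb R^d$. This image has Lebesgue measure zero. By step 3, $\nu(n<d)=0$, and so $P_*(n<d)=0$. Averaging over $(u_*,v_*)$ completes the proof. □

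## Appendix C: Strong Weights Between Poisson Cells Are Inhibitory

**Proof of Theorem 2.** By theorem 1, there is $\eta>0$ such that, for sufficiently small $\Pi$, the weights of size at most $\eta$ contribute at most $\delta N/3$ to $\|W\|_F^2$. Call an ordered pair $(\alpha,\beta)$ *strong* if $\max(|w_{\alpha\beta}|,|w_{\beta\alpha}|)>\eta$. Each cell has at most $k=\lceil2B^2/\eta^2\rceil$ strong partners.

In case (i), call every strong pair *bad*. In case (ii), call a strong pair bad if the distance from $(w_{\alpha\beta},w_{\beta\alpha})$ to the ray $\{(w,w):w\le0\}$ exceeds $(\delta/(3k))^{1/2}$.

It suffices to show that there are at most $\delta N/(3B^2)$ bad pairs when $\Pi$ is small. Case (i) is then immediate. In case (ii), put $S_{\alpha\beta}=\min\big(0,\frac12(w_{\alpha\beta}+w_{\beta\alpha})\big)$ on strong pairs and $S_{\alpha\beta}=0$ elsewhere. The pairs that are not strong, the bad pairs, and the remaining strong pairs each contribute at most $\delta N/3$ to $\|W-S\|_F^2$.

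Suppose, to the contrary, that there is a sequence with $\Pi\to0$ and more bad pairs than this. Choose a bad pair uniformly at random and label its cells 1 and 2. Each label takes any given value with probability at most $C/N$. The background inputs

$$a_1=u_1-w_{12}\Phi s_2,\qquad a_2=u_2-w_{21}\Phi s_1$$

depend only on the remaining cells, and they are tight by equation 2.2 and A4.

Take a limit in distribution of $(s_1,s_2,a_1,a_2,w_{12},w_{21})$. Poisson laws depend continuously on their intensities, so we can pass to the limit against bounded continuous test functions. Condition on a typical value of the backgrounds and weights. Each train is then exactly Poisson given the other, with intensities

$$\lambda_1(t;s_2)=g\big(a_1(t)+w_{12}\Phi s_2(t)\big),\qquad \lambda_2(t;s_1)=g\big(a_2(t)+w_{21}\Phi s_1(t)\big). \tag{C.1}$$

The two weights are not both zero, and in case (ii) they lie off the ray. This contradicts lemma 3. □

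The remaining lemma is a continuous-time version of the classical arguments of Brook (1964) and Besag (1974).

**Lemma 3.** *Let $\phi$ be gaussian, and let $g$ be positive and real analytic. Suppose two finite spike trains are conditionally Poisson with the intensities C.1, where $a_1,a_2$ are continuous and the weights are not both zero. Then $\log g$ is affine. If $g(u)=e^u$, then $w_{12}=w_{21}<0$.*

**Proof.** Each marginal is a mixture of Poisson laws with positive intensities. The pair therefore has a positive density $f$ relative to two independent unit-rate Poisson trains, and

$$f(s_1,s_2)=f(\emptyset,s_2)\prod_{t\in s_1}\lambda_1(t;s_2)=f(s_1,\emptyset)\prod_{t'\in s_2}\lambda_2(t';s_1).$$

Taking $s_1$ to be a single spike at $t$ gives

$$\frac{\lambda_1(t;s_2)}{\lambda_1(t;\emptyset)}=\prod_{t'\in s_2}\frac{\lambda_2(t';\{t\})}{\lambda_2(t';\emptyset)}. \tag{C.2}$$

This holds almost everywhere, and hence everywhere by continuity.

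We may assume $w_{12}\ne0$. Fix $t$, and put $F(x)=\log g(a_1(t)+w_{12}x)-\log g(a_1(t))$. Comparing equation C.2 for one and for two spikes gives $F(x+x')=F(x)+F(x')$ for all $x,x'$ in the interval $\phi(t-[0,T])$. Thus $F'$ is constant on that interval, and $\log g$ is affine by analyticity.

If $g(u)=e^u$, equation C.2 for one spike gives $w_{12}=w_{21}=w$. Suppose $w>0$, and let $\phi_0=\min_{[-T,T]}\phi>0$. Integrating $f$ over $s_1$ and over trains $s_2$ with $n$ spikes gives, for some $c>0$,

$$P(n_2=n)\ \ge\ P(n_1=n_2=0)\,\frac{c^n}{n!}\exp\big(c\,e^{nw\phi_0}\big).$$

The right side tends to infinity with $n$, which is impossible. □

## References

Arnold, B. C., & Strauss, D. J. (1991). Bivariate distributions with conditionals in prescribed exponential families. *J. Roy. Statist. Soc. B, 53*(2), 365–375.

Basak, A., & Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probab. Theory Related Fields, 168*, 557–600.

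Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B, 36*(2), 192–236.

Brehmer, J., Gneiting, T., Herrmann, M., Marzocchi, W., Schlather, M., & Strokorb, K. (2021). *Comparative evaluation of point process forecasts*. arXiv:2103.11884.

Brook, D. (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika, 51*, 481–483.

Chandrasekaran, V., Parrilo, P. A., & Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist., 40*(4), 1935–1967.

Chatterjee, S. (2010). Spin glasses and Stein's method. *Probab. Theory Related Fields, 148*, 567–600.

Harris, K. D., Csicsvari, J., Hirase, H., Dragoi, G., & Buzsáki, G. (2003). Organization of cell assemblies in the hippocampus. *Nature, 424*, 552–556.

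Itskov, V., Curto, C., & Harris, K. D. (2008). Valuations for spike train prediction. *Neural Computation, 20*(3), 644–667.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z., 44*, 612–618.

Pei, F., et al. (2021). *Neural Latents Benchmark '21: Evaluating latent variable models of neural population activity*. arXiv:2109.04463.

Thouless, D. J., Anderson, P. W., & Palmer, R. G. (1977). Solution of "Solvable model of a spin glass." *Philosophical Magazine, 35*(3), 593–601.

Truccolo, W., Eden, U. T., Fellows, M. R., Donoghue, J. P., & Brown, E. N. (2005). A point process framework for relating neural spiking activity to spiking history, neural ensemble, and extrinsic covariate effects. *J. Neurophysiol., 93*(2), 1074–1089.

Widom, B., & Rowlinson, J. S. (1970). New model for the study of liquid-vapor phase transitions. *J. Chem. Phys., 52*(4), 1670–1684.

Yang, E., Ravikumar, P., Allen, G. I., & Liu, Z. (2013). On Poisson graphical models. In *Advances in neural information processing systems, 26*.

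Yatsenko, D., Josić, K., Ecker, A. S., Froudarakis, E., Cotton, R. J., & Tolias, A. S. (2015). Improved estimation and interpretation of correlations in neural circuits. *PLoS Comput. Biol., 11*(3), e1004083.
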